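# Cluster Sets of Spectral and Hybrid Conjugate Gradient Methods under Wolfe Line Searches

Claude

*Autonomous unpublished manuscript*

***Abstract*—The spectral conjugate gradient method SpMMSIS is known to satisfy $\liminf\|g_k\|=0$ under the strong Wolfe line search when the level set is bounded and the gradient is Lipschitz continuous. We replace this statement by a necessary and sufficient description of the cluster sets of bounded runs on continuously differentiable functions. Every nonstationary cluster point lies strictly between two stationary cluster points, on a line orthogonal to its gradient. Conversely, in dimension at least two, every nonempty, compact, nowhere dense set with compatible gradients and this property is the cluster set of some strong Wolfe run on some such function. The same description holds for the HMMSIS, Hu–Storey, hybrid Dai–Yuan, PRP+ and HS+ methods on runs with sufficient descent. Under the weak Wolfe line search, SpMMSIS has a strictly larger family of cluster sets, which we also determine. Admissible finite sets are attained on infinitely differentiable functions with Lipschitz gradient.**

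***Index Terms*—Spectral conjugate gradient method, hybrid conjugate gradient method, Wolfe line search, sufficient descent condition, global convergence, cluster set.**

## I. Introduction

We consider the unconstrained problem

$$\min_{x\in\mathbb R^n}f(x),$$

where $f$ is continuously differentiable with gradient $g$. Starting from $x_0$, a conjugate gradient method computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0, \tag{1}$$

along the directions

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1). \tag{2}$$

We write $g_k=g(x_k)$, $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and all norms are Euclidean. Four classical coefficients (see [3]) are

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\quad
\beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\quad
\beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}},\quad
\beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}}.$$

The exact line search minimizes $f(x_k+\alpha d_k)$ over $\alpha\ge0$. For $0<\delta<\sigma<1$, the weak Wolfe line search accepts any step with

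$$f_{k+1}\le f_k+\delta g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma g_k^Ts_k, \tag{3}$$

and the strong Wolfe line search accepts any step with

$$f_{k+1}\le f_k+\delta g_k^Ts_k,\qquad |g_{k+1}^Ts_k|\le-\sigma g_k^Ts_k. \tag{4}$$

The directions have sufficient descent if, for some $c>0$,

$$g_k^Td_k\le-c\|g_k\|^2\quad\text{for all }k. \tag{5}$$

Global convergence usually means

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{6}$$

Malik, Mamat, Abas, Sulaiman and Sukono [1] combined their coefficient from [2] with the spectral direction of Zhang, Zhou and Li [4]. Their main theorem gives (6) for the resulting SpMMSIS method under (4), assuming a bounded level set and a Lipschitz gradient. They also state (6) for a hybrid method, HMMSIS, under the exact line search. The standard nonconvex theorems of Gilbert and Nocedal [5], Hager and Zhang [8], and Dai and Kou [9] have the same conclusion. It provides one stationary cluster point and leaves the others undescribed.

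The stronger conclusion $\|g_k\|\to0$ is available when the angle between $d_k$ and $-g_k$ is controlled. Li, Ni and Zhang [10] achieve this by capping the coefficient, without a Lipschitz condition. Mohammad et al. [11] use restarts in a spectral method. Neither safeguard is part of the methods studied here.

In the negative direction, Powell [12] constructed nonconvergent cycles for the PRP method. Particular nonconvergent orbits of quasi-Newton methods appear in [13]–[15]. Patel and Berahas [16] give necessary topological properties of the cluster sets of gradient descent. We know of no earlier necessary and sufficient description for a conjugate gradient method.

This paper gives such a description for bounded runs on $C^1$ functions. Theorems 1 and 2 remove the Lipschitz assumption from both convergence theorems of [1] and locate every cluster point. Our main result, Theorem 3, shows that for $n\ge2$ and Wolfe steps these restrictions are the only ones on the cluster set and its gradients. It covers SpMMSIS and, under (5), five methods of hybrid type.

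Section II presents the methods and the limit conditions. Sections III and IV analyze the spectral and the hybrid methods. Section V constructs test functions with prescribed cluster sets, and Section VI concludes.

## II. Coefficients and Limit Conditions

Put $t^+=\max\{t,0\}$. The coefficient and the spectral parameter of [1] are

$$\beta_k^{MMSIS}=\frac{\Big(\|g_k\|^2-\big(1+\frac{\|g_k\|}{\|g_{k-1}\|}\big)|g_k^Tg_{k-1}|\Big)^+}{\|d_{k-1}\|^2},\qquad
\theta_k=1+\beta_k^{MMSIS}\frac{g_k^Td_{k-1}}{\|g_k\|^2}. \tag{7}$$

Let $\Pi_k$ be the orthogonal projection onto $g_k^\perp$. The SpMMSIS direction for $k\ge1$ is

$$d_k=-\theta_kg_k+\beta_k^{MMSIS}d_{k-1}=-g_k+\beta_k^{MMSIS}\,\Pi_kd_{k-1}. \tag{8}$$

By a *hybrid method* we mean (2) with one of the following five coefficients, taken from [1] and [5]–[7]:

$$\begin{gathered}
\beta_k^{HMMSIS}=6\big(\min\{\beta_k^{PRP},\beta_k^{MMSIS}\}\big)^+,\qquad (\beta_k^{PRP})^+,\qquad(\beta_k^{HS})^+,\\
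\beta_k^{HuS}=\big(\min\{\beta_k^{PRP},\beta_k^{FR}\}\big)^+,\qquad
\beta_k^{hDY}=\big(\min\{\beta_k^{HS},\beta_k^{DY}\}\big)^+ .
\end{gathered}\tag{9}$$

**Algorithm 1.** *(SpMMSIS and hybrid methods)*

Step 1. Choose $x_0$, and set $d_0=-g_0$ and $k=0$.

Step 2. Stop if $g_k=0$.

Step 3. If $k\ge1$, form $d_k$ by (8), or by (2) and (9).

Step 4. Take any step length accepted by the line search and apply (1). Increase $k$ by one and return to Step 2.

A *run* is an infinite sequence generated in this way, so $g_k\ne0$ along a run. The analysis uses the following assumption.

**Assumption 1.** *The function $f$ belongs to $C^1(\mathbb R^n)$ and the run $\{x_k\}$ is bounded.*

A descent run is bounded whenever the level set $\{f\le f_0\}$ is bounded.

The *limit pair* of a run is $(\Omega,G)$, where $\Omega$ is the set of its cluster points and $G$ is the restriction of $g$ to $\Omega$. For any nonempty compact $\Omega\subset\mathbb R^n$ and any map $G:\Omega\to\mathbb R^n$, put

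$$Z=\{x\in\Omega:G(x)=0\},\qquad P=\Omega\setminus Z.$$

We use three conditions on such a pair.

**(N)** $\Omega$ is nowhere dense, and some $F\in C^1(\mathbb R^n)$ satisfies $F=0$ and $\nabla F=G$ on $\Omega$.

**(S)** For each $p\in P$ there are $a,b\in Z$ and $\lambda>0$ with

$$G(p)^T(b-p)=0,\qquad p-a=\lambda(b-p).$$

**(W)** For each $p\in P$ there are $a,b\in Z$ and $\lambda,\kappa\ge0$ with

$$G(p)^T(b-p)=0,\qquad p-a=\lambda(b-p)+\kappa G(p).$$

Condition (S) places $p$ in the open segment from $a$ to $b$, and it implies (W). Condition (W) implies $Z\ne\emptyset$. It also gives $(p-a)^T(b-p)\ge0$, so $a\ne b$. Every finite pair satisfies (N).

## III. Global Convergence Analysis of the Spectral Conjugate Gradient Method

Write $u_k=d_k/\|d_k\|$ and $\nu_k=-g_k^Tu_k$. The first lemma collects, with a smaller constant, two estimates from [1].

**Lemma 1.** *Under any line search, SpMMSIS satisfies $g_k^Td_k=-\|g_k\|^2$ and*

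$$\min\{\|g_{k-1}\|,\|g_k\|\}\le\sqrt2\,\nu_k\qquad(k\ge1). \tag{10}$$

*Proof:* The identity follows from (8), and it gives $\|d_k\|\ge\|g_k\|$. Since $0\le\beta_k^{MMSIS}\le\|g_k\|^2/\|d_{k-1}\|^2$, we have

$$\|d_k\|^2\le\|g_k\|^2+\frac{\|g_k\|^4}{\|g_{k-1}\|^2}.$$

Division by $\|g_k\|^4$ yields $\nu_k^{-2}\le\|g_k\|^{-2}+\|g_{k-1}\|^{-2}$, which implies (10). ■

The next lemma takes the place of the Zoutendijk condition. The continuity argument in its proof is standard; compare [10].

**Lemma 2.** *Let Assumption 1 hold, let $g_k^Td_k<0$ for all $k$, and use the weak Wolfe or the exact line search. Then $\nu_k\to0$, and the limit pair satisfies (N).*

*Proof:* The values $f_k$ decrease strictly to a finite limit $f_\infty$, and $g$ is uniformly continuous on bounded sets. Suppose that $\nu_k\ge\epsilon>0$ along a subsequence.

- Case 1. Under (3), $f_k-f_{k+1}\ge\delta\epsilon\|s_k\|$ along the subsequence. Hence $s_k\to0$ and $y_k\to0$ there. This contradicts $\|y_k\|\ge y_k^Tu_k\ge(1-\sigma)\epsilon$.
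- Case 2. Under the exact line search, choose $t>0$ such that $\|g(x_k+\tau u_k)-g_k\|\le\epsilon/2$ for all $k$ and $0\le\tau\le t$. Then $f_{k+1}\le f_k-t\epsilon/2$ infinitely often, which is impossible.

Thus $\nu_k\to0$. Next, $f=f_\infty$ on $\Omega$, so we may take $F=f-f_\infty$. No iterate lies in $\Omega$, because $f_k>f_\infty$. An open ball contained in $\Omega$ would contain iterates, so $\Omega$ is nowhere dense. ■

We can now strengthen Theorem 2 of [1].

**Theorem 1.** *Let a run of SpMMSIS satisfy Assumption 1. Under the weak Wolfe line search, its limit pair satisfies (N) and (W). Under the strong Wolfe or the exact line search, it satisfies (N) and (S). In each case (6) holds.*

*Proof:* Lemmas 1 and 2 give (N) and $\min\{\|g_{k-1}\|,\|g_k\|\}\to0$, and therefore (6).

Let $p\in P$. All limits below are taken along a subsequence with $x_k\to p$. By (10), $g_{k-1}\to0$ and $g_{k+1}\to0$. After refining the subsequence, $x_{k-1}\to a$ and $x_{k+1}\to b$ with $a,b\in Z$. Both points differ from $p$, so

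$$u_{k-1}\to u=\frac{p-a}{\|p-a\|},\qquad u_k\to w=\frac{b-p}{\|b-p\|}.$$

From $\nu_k\to0$ we get $G(p)^Tw=0$, and hence $\Pi_ku_k\to w\ne0$.

By (8), $\Pi_kd_k=\beta_k^{MMSIS}\Pi_kd_{k-1}$. For large $k$ the left side is nonzero, so $\Pi_ku_{k-1}=t_k\Pi_ku_k$ with $t_k>0$. The numbers $t_k$ are bounded. In the limit, the projection of $u$ onto $G(p)^\perp$ equals $tw$ for some $t\ge0$. Thus

$$u=tw+\frac{G(p)^Tu}{\|G(p)\|^2}\,G(p). \tag{11}$$

Condition (3) gives $g_k^Tu_{k-1}\ge-\sigma\nu_{k-1}$. Therefore $G(p)^Tu\ge0$, and (11) proves (W).

Under the strong Wolfe or the exact line search, $|g_k^Tu_{k-1}|\le\nu_{k-1}$. Then $G(p)^Tu=0$ and $u=w$, which proves (S). ■

## IV. Global Convergence Analysis of the Hybrid Conjugate Gradient Methods

Estimate (10) is not available for all the coefficients in (9), so we must allow many consecutive gradients to stay away from zero. We show that the iterates then travel along an almost straight line.

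The argument also covers the Dai–Kou (DK) and Hager–Zhang (HZ) coefficients [9], [8], used in (2). Put

$$\zeta_k=\frac{g_k^Td_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad
\beta_k^{(i)}=\frac{g_k^Ty_{k-1}-i\,\zeta_k\|y_{k-1}\|^2}{d_{k-1}^Ty_{k-1}}\quad(i=1,2).$$

With constants $0\le\eta_1<1$ and $\eta_2>0$, these coefficients are

$$\beta_k^{DK}=\max\Big\{\beta_k^{(1)},\frac{\eta_1g_k^Td_{k-1}}{\|d_{k-1}\|^2}\Big\},\qquad
\beta_k^{HZ}=\max\Big\{\beta_k^{(2)},\frac{-1}{\|d_{k-1}\|\min\{\eta_2,\|g_{k-1}\|\}}\Big\}.$$

**Assumption 2.** *The run satisfies (5). It comes from a hybrid method or DK with the weak Wolfe or the exact line search, or from HZ with the strong Wolfe or the exact line search.*

For DK and HZ, condition (5) is automatic under these line searches [9], [8]. Under the exact line search it holds for every method (2), since $g_k^Td_{k-1}=0$. For HMMSIS with inexact steps, an induction in the manner of Al-Baali [17] gives the following.

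**Lemma 3.** *Under (4) with $\sigma\le1/24$, HMMSIS satisfies (5) with $c=1/2$.*

*Proof:* Let $c_k=-g_k^Td_k/\|g_k\|^2$, so that $c_0=1$. Suppose $c_{k-1}\ge1/2$. We have $\|d_{k-1}\|\ge c_{k-1}\|g_{k-1}\|$ and $0\le\beta_k\le6\|g_k\|^2/\|d_{k-1}\|^2$. Hence

$$|c_k-1|\le\frac{6\sigma c_{k-1}\|g_{k-1}\|^2}{\|d_{k-1}\|^2}\le\frac{6\sigma}{c_{k-1}}\le\frac12.\qquad■$$

Only two properties of the coefficients are needed. The second is a form of Property (∗) of [5].

**Lemma 4.** *Let Assumptions 1 and 2 hold, and let $\gamma>0$. There are $E,\ell,M>0$ such that, for $k\ge1$:*

1) *if $\|g_k\|\ge\gamma$, then $d_k=\beta_k^+d_{k-1}+e_k$ with $\|e_k\|\le E$;*

2) *if $\|g_{k-1}\|\ge\gamma$, $\|s_{k-1}\|\le\ell$ and $\|d_{k-1}\|\ge M$, then $\beta_k^+\le1/2$.*

*Proof:* Read $\sigma=0$ for the exact line search. Write $g_k^Td_{k-1}=t\,|g_{k-1}^Td_{k-1}|$, where $t\ge-\sigma$. Then $\zeta_k=t/(1+t)$, so $|\zeta_k|\le1/(1-\sigma)$. Under the strong Wolfe or the exact line search, we also have $\zeta_k\le\sigma/(1+\sigma)$.

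1) The gradients are bounded, so it suffices to bound $(-\beta_k)^+\|d_{k-1}\|$. This quantity is zero for the hybrid methods and at most $\eta_1\|g_k\|$ for DK. For HZ, the numerator of $\beta_k^{(2)}$ is at least

$$\|y_{k-1}\|\Big(\frac{1-\sigma}{1+\sigma}\|y_{k-1}\|-\|g_{k-1}\|\Big).$$

If $\|g_{k-1}\|\le\gamma(1-\sigma)/2$, then $\|y_{k-1}\|\ge\gamma(1+\sigma)/2$, and so $\beta_k^{HZ}\ge0$. Otherwise the quantity is at most $1/\min\{\eta_2,\gamma(1-\sigma)/2\}$.

2) Here $\|g_{k-1}\|^2\ge\gamma^2$ and $d_{k-1}^Ty_{k-1}\ge(1-\sigma)c\gamma^2$. Thus $\beta_k^{PRP}$, $\beta_k^{HS}$, $\beta_k^{(1)}$ and $\beta_k^{(2)}$ are all $O(\|y_{k-1}\|)$. Every coefficient under consideration therefore satisfies

$$\beta_k^+\le C_\gamma\big(\|y_{k-1}\|+\|d_{k-1}\|^{-1}\big)$$

with $C_\gamma$ independent of $k$. Uniform continuity of $g$ on bounded sets gives the claim. ■

The next proof uses two ideas of Gilbert and Nocedal [5]: estimating the change of the unit direction, and counting long steps. We apply them to finite blocks of indices and obtain a bound on the total turning that does not depend on the length of the block.

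**Lemma 5.** *Let Assumptions 1 and 2 hold, and let $\gamma>0$. Put*

$$M_l=\inf\{\|d_j\|:j\ge l,\ \|g_j\|\ge\gamma\},$$

*with $\inf\emptyset=\infty$. Then $M_l\to\infty$. There is $C>0$ such that, for all large $l$,*

$$\sum_{j=l}^r\|u_j-u_{j-1}\|\le\frac{C}{M_l}\quad\text{whenever }\|g_j\|\ge\gamma\text{ for }l\le j\le r. \tag{12}$$

*Moreover, $\|g_k\|<\gamma$ for infinitely many $k$.*

*Proof:* By (5), $\nu_j\ge c\|g_j\|^2/\|d_j\|$, so Lemma 2 gives $M_l\to\infty$. Let $D$ be the diameter of the run, and put $C=8E(1+2D/\ell)$. Take $l\ge1$ so large that $M_l\ge\max\{M,C\}$.

If $\|g_j\|\ge\gamma$, Lemma 4 gives $u_j=tu_{j-1}+e_j/\|d_j\|$ with $t\ge0$. Taking norms shows that $|1-t|\le E/\|d_j\|$. Hence

$$\|u_j-u_{j-1}\|\le\frac{2E}{\|d_j\|}. \tag{13}$$

We prove (12) by induction on $r$, starting from the empty sum. Suppose it holds for $r-1$. For $l\le j<r$ we then have $\|u_j-u_l\|\le1$, and so $u_j^Tu_l\ge1/2$. Consequently

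$$\sum_{j=l}^{r-1}\|s_j\|\le2(x_r-x_l)^Tu_l\le2D.$$

At most $2D/\ell$ of these steps are longer than $\ell$. For each of the remaining steps $s_{j-1}$, Lemma 4 and $M_l\ge4E$ give

$$\|d_j\|\le\tfrac12\|d_{j-1}\|+E\le\tfrac34\|d_{j-1}\|. \tag{14}$$

Cut $\{l,\dots,r\}$ at the long steps. This produces at most $1+2D/\ell$ pieces. On each piece the norms $\|d_j\|$ obey (14) and are at least $M_l$, so their reciprocals sum to at most $4/M_l$. Together with (13), this proves (12).

Finally, suppose that $\|g_j\|\ge\gamma$ for all large $j$. Then only finitely many steps are long, and (14) forces $d_j\to0$. This contradicts $M_l\to\infty$. ■

The following theorem contains Theorem 4 of [1]. It does not rely on the proof given there, whose second case treats a quantity depending on $k$ as a constant.

**Theorem 2.** *Under Assumptions 1 and 2, the limit pair satisfies (N) and (S). In particular, (6) holds.*

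*Proof:* Lemma 2 gives (N). Let $p\in P$, and choose indices $k_i$ with $x_{k_i}\to p$ and $u_{k_i}\to u$. Since $\nu_k\to0$, we have $G(p)^Tu=0$.

Fix $0<\gamma<\|G(p)\|$. For large $i$, let $m_i<k_i<m_i'$ be the nearest indices on either side of $k_i$ at which the gradient norm is below $\gamma$. By Lemma 5 they exist, and $m_i\to\infty$. Apply (12) with $l=m_i+1$ and $r=m_i'-1$ to obtain

$$\epsilon_i:=\max_{m_i\le j<m_i'}\|u_j-u\|\to0.$$

With $T_i=\sum_{j=m_i}^{k_i-1}\|s_j\|$, it follows that

$$\|x_{k_i}-x_{m_i}-T_iu\|\le\epsilon_iT_i,\qquad (1-\epsilon_i)T_i\le D.$$

The same estimates hold between $k_i$ and $m_i'$. Passing to a subsequence, we find $t,t'\in[0,D]$ such that $p-tu$ and $p+t'u$ lie in $\Omega$ and have gradient norm at most $\gamma$.

The vector $u$ does not depend on $\gamma$. Letting $\gamma\to0$ and using compactness, we obtain points $a=p-tu$ and $b=p+t'u$ of $Z$. Since $p\notin Z$, both $t$ and $t'$ are positive. This is (S). ■

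Two convergence statements follow at once.

**Corollary 1.** *In every case of Theorems 1 and 2, the run converges if and only if it has exactly one stationary cluster point. In the cases that give (S), $\|g_k\|\to0$ whenever $f$ is quasiconvex.*

*Proof:* Under (W), a point of $P$ requires two distinct points of $Z$. So if $Z$ is a single point, then $\Omega=Z$ and the run converges. The converse follows from $Z\ne\emptyset$.

Now let $f$ be quasiconvex, and suppose that $p\in P$, with $a,b$ as in (S). Since $f$ is constant on $\Omega$ and $a,b$ are stationary,

$$f(p+tG(p))\le\max\{f(a+tG(p)),f(b+tG(p))\}=f(p)+o(t)\quad(t\downarrow0).$$

This gives $\|G(p)\|^2\le0$, a contradiction. Hence $P=\emptyset$, and $\|g_k\|\to0$. ■

## V. Test Functions with Prescribed Cluster Sets

Call a pair *attainable*, for a given method and line search, if it is the limit pair of a run that satisfies Assumption 1 and (5). For SpMMSIS, condition (5) is automatic by Lemma 1. The main theorem identifies all attainable pairs.

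**Theorem 3.** *Let $n\ge2$ and $0<\delta<\sigma<1$. Let $\Omega\subset\mathbb R^n$ be nonempty and compact, and let $G:\Omega\to\mathbb R^n$.*

1) *For SpMMSIS with the strong Wolfe line search, $(\Omega,G)$ is attainable if and only if (N) and (S) hold.*

2) *For SpMMSIS with the weak Wolfe line search, it is attainable if and only if (N) and (W) hold.*

3) *For each hybrid method in (9), with either Wolfe line search, it is attainable if and only if (N) and (S) hold.*

*The objective can always be chosen with all level sets bounded. If $\Omega$ is finite, it can also be chosen in $C^\infty$ with a globally Lipschitz gradient.*

*Proof:* Necessity follows from Theorems 1 and 2. For sufficiency we prescribe iterates, values and gradients, and then interpolate them. This general approach is that of the counterexamples in [12]–[14].

For each $p\in P$, fix $a,b,\lambda,\kappa$ as in (W), with $\kappa=0$ in parts 1) and 3). Take $F$ from (N), altered to equal $\|x\|^2$ outside a large ball. If $\Omega$ is finite, take this $F$ in $C^\infty$, equal to zero near $Z$ and to $G(p)^T(x-p)$ near each $p\in P$.

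Fix a $C^\infty$ function $\chi$ that is supported in the closed unit ball and equals one on the ball of radius $1/2$. We repeatedly use the following fact. A series of functions with disjoint supports converges in $C^i$ if the $C^i$ norms of its terms tend to zero.

*Step 1: points near $Z$.* Choose a sequence $z_0,z_1,\dots$ in $Z$, a set $J$ of indices with no two consecutive members, and points $p_j\in P$ for $j\in J$, such that:

- for $j\in J$, the pair $(z_j,z_{j+1})$ is the pair $(a,b)$ assigned to $p_j$;
- every point of $\Omega$ is a cluster point of $\{z_j\}$ or of $\{p_j\}$.

To do this, list each member of countable dense subsets of $Z$ and $P$ infinitely often. If $P$ is empty, so is $J$.

Next we choose points $w_j\notin\Omega$ with $\|w_j-z_j\|\le2^{-j}$. With $r_j=\operatorname{dist}(w_j,\Omega)$, we require the closed balls $\bar B(w_j,r_j/2)$ to be pairwise disjoint. For $j\in J$, put $v_j=w_{j+1}-p_j$. We also require a vector $q_j$ and numbers $\lambda_j>0$, $\kappa_j\ge0$ with

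$$\|q_j-G(p_j)\|\le2^{-j},\qquad q_j^TG(p_j)>\delta\|q_j\|^2, \tag{15}$$

$$q_j^Tv_j=0,\qquad p_j-w_j=\lambda_jv_j+\kappa_jq_j, \tag{16}$$

where $\kappa_j=0$ in parts 1) and 3).

The choices are made in increasing order of $j$. If neither $j$ nor $j-1$ is in $J$, take any $w_j\notin\Omega$ close enough to $z_j$. If $j\in J$, write $p=p_j$ and $a'=a-\epsilon(b-p)$ with a small $\epsilon>0$. For $t>0$ and a rotation $R$, set

$$w_j=p+tR(a'-p),\qquad w_{j+1}=p+tR(b-p),\qquad q_j=RG(p).$$

Then (16) holds with $\lambda_j=\lambda+\epsilon$ and $\kappa_j=t\kappa$.

Since $n\ge2$ and $a',b\ne p$, the maps $(t,R)\mapsto w_j$ and $(t,R)\mapsto w_{j+1}$ are continuous and open. The preimages of $\Omega$ under them are therefore closed and nowhere dense. So we can take $(t,R)$ arbitrarily close to $(1,I)$ with both points outside $\Omega$, and then (15) holds.

The balls chosen earlier have positive distance from $\Omega$. The new balls can be confined to arbitrarily small neighborhoods of their points of $Z$, and $z_j\ne z_{j+1}$ for $j\in J$. Thus disjointness can be maintained.

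If $\Omega$ is finite, we keep $R=I$, since only finitely many values of $t$ are then excluded. In that case we also take all the balls inside the neighborhood of $Z$ on which $F=0$.

*Step 2: flattening $F$.* Let $\omega_j$ be the maximum of $\|\nabla F\|$ on $\bar B(w_j,r_j)$. These balls approach $Z$, so $\omega_j\to0$. Each of them meets $\Omega$, so $|F|\le2r_j\omega_j$ on it. Hence the functions

$$\chi\big(2(x-w_j)/r_j\big)F(x)$$

have disjoint supports that miss $\Omega$, and their $C^1$ norms are $O(\omega_j)$.

Subtract their sum from $F$, and call the result $F$ again. It still satisfies $F=0$ and $\nabla F=G$ on $\Omega$, and it now vanishes on each open ball $U_j=B(w_j,r_j/4)$. For finite $\Omega$, this step changes nothing. Note that

$$A=Z\cup\bigcup_j\bar U_j$$

is compact and disjoint from $P$.

*Step 3: a provisional path.* We build a sequence that visits $U_0,U_1,\dots$ in turn.

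- If $j\in J$, it leaves $U_j$ at $w_j$, steps to $p_j$, and then steps to $w_{j+1}$.
- If $j\notin J$, it makes one step from a point of $U_j$ to a point of $U_{j+1}$.

Since $J$ has no consecutive members, the entry and exit points of each ball can be taken distinct. The entry point of $U_0$ is the starting point.

Call the index of a visit to some $p_j$ a *middle* index, and call all other indices *ordinary*. Define the heading $\xi_k$ to be $-q_j$ at a middle index, and the outgoing step at an ordinary index.

Inside $U_j$, join the entry point to the exit point by a smooth, regular, simple arc. Choose its final tangent along the heading at the exit. For $j\ge1$, choose its initial tangent along the heading that precedes the entry. Such an arc exists because $n\ge2$. Insert the vertices of a sufficiently fine inscribed polygon into the sequence. The resulting sequence $\{\bar x_k\}$ has distinct ordinary points and satisfies

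$$\xi_k^T\xi_{k-1}>0\quad\text{for every ordinary }k\ge1. \tag{17}$$

For ordinary $k$, choose $0<\rho_k\le1/2$ so that the balls $B(\bar x_k,2\rho_k)$ are disjoint and lie in their respective $U_j$.

The actual iterates $x_k$ are small displacements of these points. For a middle index $m$ belonging to $j\in J$, put

$$x_{m-1}=w_j+h_mq_j,\qquad x_m=p_j+h_mq_j,\qquad 0\le h_m\le\bar h_m.$$

All other points are left unchanged. From now on, steps and headings refer to $\{x_k\}$. By (16),

$$s_{m-1}=\lambda_jv_j+\kappa_jq_j,\qquad s_m=v_j-h_mq_j. \tag{18}$$

The shift $h_m$ changes only the heading $\xi_{m-2}$. Middle indices are at least three apart, so each inequality in (17) involves at most one shift. Fix $\bar h_m>0$ so small that, on the whole range of $h_m$:

- (17) remains true;
- $h_m\|q_j\|<\min\{\rho_{m-1},2^{-j}\}$ and $x_m\notin A$;
- $F(x_m)>\delta h_m\|q_j\|^2$ whenever $h_m>0$.

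The last requirement can be met because of (15). For finite $\Omega$, we also keep $x_m$ in the neighborhood of $p_j$ on which $F$ is affine. Whatever shifts are chosen, the cluster set of $\{x_k\}$ is exactly $\Omega$.

*Step 4: gradients and values.* In this step $g_k$ and $f_k$ denote data to be interpolated. Set $g_k=-\gamma_k\xi_k$, where $\gamma_k=1$ at middle indices and $\gamma_k>0$ is still to be chosen at ordinary indices.

First we tie $h_m$ to $\gamma=\gamma_{m-1}$. Suppose that $d_{m-1}=-g_{m-1}=\gamma s_{m-1}$. Since $g_m=q_j$, for small $\gamma$ the method gives

$$\beta_m=\frac{\mu\|q_j\|^2}{\gamma^2\|s_{m-1}\|^2}\Big(1-\frac{\kappa_j\|q_j\|}{\|s_{m-1}\|}-\kappa_j\gamma\Big),\qquad
d_m=-q_j+\beta_m\gamma\lambda_jv_j. \tag{19}$$

Here $\mu=6$ for HMMSIS and $\mu=1$ otherwise. For SpMMSIS, (19) follows from (7), (8) and (18). For a hybrid method $\kappa_j=0$, so $g_m\perp g_{m-1}$. The FR, PRP, HS, DY and MMSIS coefficients then coincide, and (19) follows from (2) and (9).

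The vector $s_{m-1}$ does not depend on $h_m$, and $\|s_{m-1}\|>\kappa_j\|q_j\|$. Therefore $\gamma^2\beta_m$ has a positive limit as $\gamma\to0$. Define

$$h_m=\frac1{\beta_m\gamma\lambda_j}. \tag{20}$$

For small $\gamma$ we have $0<h_m\le\bar h_m$, and $h_m\to0$ as $\gamma\to0$. By (18) and (19), $s_m=h_md_m$.

Let $K$ bound $\|s_k\|^2$ for all $k$ and all permitted shifts. Prescribe the values

$$f_k=\begin{cases}F(x_k),&k\text{ middle},\\ K\gamma_k+F(x_{k+1}),&k+1\text{ middle},\\ K\gamma_k,&\text{otherwise.}\end{cases}$$

Put $\Delta_k=-g_k^Ts_k$. This equals $\gamma_k\|s_k\|^2$ at an ordinary index and $h_k\|q_j\|^2$ at a middle index. In both cases $f_k>\delta\Delta_k>0$.

Now choose $\gamma_k$ at the ordinary indices, in increasing order. Take it small enough for (19) and (20) when $k+1$ is a middle index, and so small that

$$f_k+\|g_k\|\le\rho_k^{\,k+1} \tag{21}$$

and, if $k\ge1$,

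$$\gamma_k\|s_k\|^2\le\gamma_{k-1}\xi_k^T\xi_{k-1},\qquad
|g_k^Ts_{k-1}|\le\sigma\Delta_{k-1},\qquad
f_k\le f_{k-1}-\delta\Delta_{k-1}. \tag{22}$$

This choice is not circular. The only shifts that enter these inequalities and are not already fixed are $h_{k+1}$ and $h_{k+2}$, when those indices are middle indices. The right sides are continuous and positive on the compact ranges of these shifts. They therefore have positive lower bounds independent of the shifts and of $\gamma_k$. The left sides tend to zero with $\gamma_k$, uniformly in $h_{k+2}$, where $h_{k+1}$ is given by (20).

By (22), every step that ends at an ordinary index satisfies (4). For a step that ends at a middle index $m$,

$$f_{m-1}-f_m=K\gamma_{m-1}\ge\Delta_{m-1},\qquad g_m^Ts_{m-1}=\kappa_j\|q_j\|^2\ge0.$$

Such a step satisfies (3), and it satisfies (4) when $\kappa_j=0$. In particular, the values $f_k$ decrease strictly.

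*Step 5: interpolation.* For ordinary $k$, define

$$\psi_k(x)=\chi\big((x-x_k)/\rho_k\big)\,\big(f_k+g_k^T(x-x_k)\big).$$

These functions have disjoint supports inside $\bigcup_jU_j$, where $F=0$. By (21), for each fixed $i$ their $C^i$ norms are $O(\rho_k^{\,k+1-i})$ and tend to zero.

The middle points are distinct and lie outside $\Omega$, because the values $F(x_m)$ are distinct and positive. They also lie outside $A$, and they accumulate only on $\Omega$. So there are disjoint closed balls $\bar B(x_m,\rho_m)$, with $0<\rho_m\le1$, that miss $\Omega\cup A$. Define

$$\psi_m(x)=\chi\big((x-x_m)/\rho_m\big)\,\big(q_j-\nabla F(x_m)\big)^T(x-x_m).$$

Its $C^1$ norm is $O(\|q_j-\nabla F(x_m)\|)$, with a constant independent of $\rho_m$. This tends to zero by (15) and $\|x_m-p_j\|<2^{-j}$. If $\Omega$ is finite, then $\psi_m=0$.

It follows that $f=F+\sum_k\psi_k$ belongs to $C^1$, and to $C^\infty$ when $\Omega$ is finite. It satisfies

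$$f(x_k)=f_k,\qquad\nabla f(x_k)=g_k,\qquad\nabla f=G\ \text{ on }\Omega.$$

Outside a large ball, $f(x)=\|x\|^2$. Hence all level sets are bounded, and in the finite case the Hessian is bounded.

*Step 6: the sequence is a run.* We argue by induction on $k$. The step $s_0$ is a positive multiple of $d_0=-g_0$.

- Case 1. Let $k\ge1$ be ordinary. The first inequality in (22) says that $\|g_k\|^2\le g_k^Tg_{k-1}$. Thus $\beta_k^{MMSIS}=0$ and $\beta_k^{PRP}\le0$. Also $\beta_k^{HS}\le0$, since (3) gives $d_{k-1}^Ty_{k-1}>0$. Each method therefore takes $d_k=-g_k$, and $s_k=d_k/\gamma_k$.
- Case 2. Let $k$ be a middle index. Then $k-1$ is ordinary, so $d_{k-1}=-g_{k-1}$. Formulas (19) and (20) give $s_k=h_kd_k$.

In both cases $g_k\ne0$ and $g_k^Td_k=-\|g_k\|^2$, so (5) holds. The line search conditions were verified in Step 4. Hence $\{x_k\}$ is a run with limit pair $(\Omega,G)$. ■

Two planar examples illustrate the theorem. In both, $p=(0,0)$, $b=(1,0)$, $\Omega=\{a,p,b\}$, $G(p)=(0,1)$ and $G(a)=G(b)=0$.

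**Example 1.** For $a=(-1,0)$, condition (S) holds. So SpMMSIS has a strong Wolfe run with the nonstationary cluster point $p$, on a $C^\infty$ function with bounded level sets and Lipschitz gradient. The lower limit in Theorem 2 of [1] therefore cannot be replaced by a limit, for any $0<\delta<\sigma<1$.

**Example 2.** For $a=(0,-1)$, condition (W) holds with $\lambda=0$ and $\kappa=1$, while (S) fails. SpMMSIS attains this pair with weak Wolfe steps but never with strong Wolfe steps. It is not attainable for any method in (9) under either Wolfe line search.

## VI. Conclusion

We have determined the cluster sets, together with the gradients on them, of bounded SpMMSIS runs on $C^1$ functions in dimension at least two. They are described by (N) and (S) under the strong Wolfe line search, and by (N) and (W) under the weak one. Conditions (N) and (S) also describe the bounded Wolfe runs of five hybrid methods with sufficient descent. None of these descriptions depends on $\delta$ or $\sigma$.

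The converse statements allow any step accepted by the Wolfe conditions, so a particular line search routine may attain fewer pairs. For infinite cluster sets, the constructed objective is only guaranteed to be $C^1$. For the exact line search, and for the DK and HZ coefficients, we have proved necessity only.
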